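\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\title{Limits to the Acceleration of Randomized Kaczmarz\\via Row-wise Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eldar and Needell proposed to accelerate the randomized Kaczmarz method by choosing each projection from a random batch of equations, using Johnson--Lindenstrauss sketches of the rows to make the choice cheap. In this article we determine how much any scheme of this type can gain on Gaussian systems with $n$ unknowns. We assume that the equations are preprocessed one at a time, and that each iteration selects from a fresh batch of at most $\exp(n^{1/5})$ of them. The preprocessing is otherwise arbitrary, and its output may be read adaptively, word by word, with unlimited computation. Suppose an iteration reads $Cn$ bits, where an exact row is charged only $n$. We prove that the convergence exponent then improves by a factor of at most $(2+o(1))\ln C$ as $n,C\to\infty$. The bound holds from any fixed initial estimate and for all iterations simultaneously. It is attained by computing $C$ residuals with no preprocessing at all. In particular, at cost $n\,\mathrm{polylog}\,n$ per iteration the best acceleration in this model has order $\log\log n$, whereas exact selection among $n$ rows gives order $\log n$.
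\end{abstract}

\section{Introduction}

The Kaczmarz method~\cite{K37} solves a consistent system $Ax=b$ by enforcing one equation at a time. Let $a_1,\dots,a_m\in\mathbb{R}^n$ be the rows of $A$. If row $j$ is selected in the $k$th iteration, the next estimate is
\begin{equation}\label{eq:step}
x_{k+1}=x_k+\frac{b_j-\pr{a_j}{x_k}}{\|a_j\|^2}\,a_j .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm and $e_k=x_k-x$ is the error. The step multiplies $\|e_k\|^2$ by $1-r^2$, where $r$ is the cosine of the angle between $a_j$ and $e_k$. One would therefore like to find a row that is well aligned with the error, without spending much more than the $O(n)$ operations that the step itself takes.

\subsection{Randomized Kaczmarz and row selection}

Strohmer and Vershynin~\cite{SV} proved that random selection gives exponential convergence in expectation. A fresh Gaussian row contracts the expected squared error by exactly $1-1/n$. Informally, we say that a method has \emph{gain} $S$ if its squared error decays like $\e^{-Sk/n}$, so that randomized Kaczmarz (RK) has gain $1$.

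Taking the best of $q$ random rows is the sampling Kaczmarz--Motzkin method~\cite{DHN}. On fresh Gaussian rows its gain is asymptotically
$$
M_q=\E\max_{j\le q}\zeta_j^2,\qquad \zeta_1,\dots,\zeta_q\ \text{independent } N(0,1).
$$
Here $M_2=1+2/\pi$, and $M_q=(2+o(1))\ln q$ as $q\to\infty$. Logarithmic gains of this kind are studied by Haddock and Ma~\cite{HM}, and by Rebrova and Needell~\cite{RN} for projections onto Gaussian combinations of the rows. The costs and rates of several other adaptive rules are compared in~\cite{GMMN}.

Computing $q$ residuals takes order $qn$ operations. To avoid this expense, the RKJL method of Eldar and Needell~\cite{EN} stores a sketch $\Phi a_i\in\mathbb{R}^d$ of each row. An iteration ranks $n$ random rows by their sketched residuals, tests the winner exactly against one random row, and uses the better of the two. With $d=O(\log n)$ this takes $O(n\log n)$ operations. It is suggested in~\cite{EN} that on very large systems the convergence will resemble that of exact selection among the $n$ rows. For Gaussian rows this would be a gain of about $2\ln n$.

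Many other devices could replace the sketch. One could quantize the rows, store many sketches of each and alternate between them, or sample entries adaptively as in~\cite{LWM}. Existing lower bounds do not settle what such devices can achieve. Estimating an inner product of unit vectors to accuracy $n^{-1/2}$ needs $\Omega(n)$ bits of storage or communication~\cite{AK,CR,HLPS}, but a selection rule need not estimate any prescribed inner product. Linear sketches fail on adversarially chosen adaptive inputs~\cite{HW}, but here the inputs are the iterates, which the method itself controls. The lower bound in~\cite[Theorem 3]{SV} concerns RK itself. We know of no earlier bound on the convergence rate that covers all such devices.

\subsection{Our approach}

We consider Gaussian systems, and methods that select each projection from a fresh batch of $N\le\exp(n^{1/5})$ rows. Every equation is preprocessed separately into an arbitrary table of $w$-bit words, where a word is long enough to address the tables of a batch. An iteration may read $t$ words and $q$ exact rows, and we call $C=q+tw/n$ its cost. Theorem~\ref{thm:main} shows that, up to a factor tending to $1$ as $n\to\infty$, the gain is at most
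\begin{equation}\label{eq:law}
2\ln C+2\ln\ln(\e C)+O(1).
\end{equation}
The best of $C$ random rows already has gain $(2+o(1))\ln C$. Thus, to leading order, row-wise preprocessing does not improve the tradeoff between cost and rate. At the runtime of RKJL the gain is at most $(4+o(1))\ln\ln n$. For short tables Theorem~\ref{thm:short} gives more. For instance, when RKJL stores its sketches in words of $O(\log n)$ bits, its gain in this model is at most $1+2/\pi+o(1)$, which its exact test achieves unaided.

The main difficulty is that \eqref{eq:law} is false for individual steps. If the error lies along a coordinate axis, one word per candidate essentially reveals the residuals, and the step has gain about $2\ln N$. The tables can be designed to create many such favorable directions, and a method might give up progress now in order to steer its error towards them later.

We first prove that steering does not pay. For \emph{any} class of selection rules in this setting, the long-run gain is asymptotically at most the best one-step gain against a \emph{random} direction (Theorem~\ref{thm:reduce}). We then bound that one-step gain by an argument from communication complexity. Section~\ref{sec:model} describes the model, Section~\ref{sec:proofs} contains the lower bounds, and Section~\ref{sec:examples} gives matching examples.

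\section{Implementation and Runtime}\label{sec:model}

Fix $x$ and $x_0\ne x$. Let $A$ have independent $N(0,1)$ entries and let $b=Ax$. We assume throughout that
$$
1\le q\le N\le\exp(n^{1/5}).
$$
Unless stated otherwise, $o(1)$ refers to $n\to\infty$ and is uniform over all methods and all such $q$ and $N$.

\subsection{Implementation}

The following scheme keeps the outline of RKJL but leaves the preprocessing and the selection unspecified. As in the cell-probe model~\cite{Yao}, only access to the data is charged.

\bigskip
\noindent\textsc{Randomized Kaczmarz with Row-wise Preprocessing}

\nopagebreak\smallskip
\noindent\fbox{\parbox{0.96\textwidth}{
\begin{description}
\item[Initialize:] Attach i.i.d.\ random seeds $\omega_i$, independent of $A$, to the equations. Apply one measurable map to each $(a_i,b_i,\omega_i)$ to produce a nonempty table of $w$-bit cells. Any $N$ tables have at most $2^w$ cells in total. Then repeat:
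\item[Select:] Draw a batch of $N$ rows uniformly from those not drawn before.
\item[Test:] Adaptively and in any order, \emph{probe} at most $t$ cells in the tables of the batch, and \emph{open} at most $q$ of its rows. Opening a row reveals its equation exactly.
\item[Project:] Apply \eqref{eq:step} with one of the rows just opened.
\end{description}}}
\bigskip

\noindent\textbf{Remarks. 1.} Computation, memory and randomness are unlimited. The method is given the seeds, all earlier batches, and even the solution $x$ for free. Randomness shared by all tables, such as $\Phi$, is covered by conditioning on it.

\textbf{2.} Normalizing the rows leaves \eqref{eq:step} unchanged and makes the sampling rule of~\cite{SV,EN} uniform. The tables may be computed from the normalized equations.

\textbf{3.} The scheme runs for $\lfloor m/N\rfloor$ iterations, and its batches are i.i.d. With $N=n$ and $O(n)$ iterations it uses $O(n^2)$ rows, as envisaged in~\cite[Section 2.2]{EN}. Sampling with replacement changes the law of the first $k$ iterations by at most $(Nk)^2/(2m)$ in total variation. In the proofs we append further independent batches, so that the run is infinite.

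\subsection{Runtime}

The \emph{cost} of an iteration is
$$
C=q+\frac{tw}{n}.
$$
This is the number of bits read, divided by $n$, when an exact row is charged only one bit per entry. With $w=O(\log n)$, an iteration taking $O(n\log^s n)$ word operations has $q=O(\log^s n)$ and $C=O(\log^{s+1}n)$. RKJL is the case $N=n$, $q=2$, with a table of $d+1$ numbers holding $\Phi a_i$ and $b_i$ to working precision.

\section{Analytical Justification}\label{sec:proofs}

We use two known inequalities. Entropy $H$ and relative entropy $\mathrm{KL}$ are measured in nats.

\begin{lemma}[Talagrand~\cite{Tal}]\label{lem:tal}
Suppose the law of $h\in\mathbb{R}^n$ has relative entropy at most $\ln\Lambda$ with respect to $N(0,I)$, as is the case if its relative density is at most $\Lambda$. Then $h$ can be coupled with $g\sim N(0,I)$ so that $\E\|g-h\|^2\le2\ln\Lambda$.
\end{lemma}

The coupling in~\cite{Tal} is built from conditional quantile functions. It can therefore be applied measurably to conditional laws.

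\begin{lemma}[Hadar, Liu, Polyanskiy and Shayevitz {\cite[inequality (10)]{HLPS}}]\label{lem:hlps}
Under $P^\rho$, let the coordinate pairs of $Y,a\in\mathbb{R}^n$ be i.i.d.\ jointly Gaussian, with standard marginals and correlation $\rho$. Let $\Pi$ be the transcript of a finite interactive protocol between a party holding $Y$ and a party holding $a$. Then
$$
\mathrm{KL}\big(P^\rho_{Y,\Pi}\,\|\,P^0_{Y,\Pi}\big)\le\rho^2H(\Pi),
$$
where the entropy is computed under $P^\rho$.
\end{lemma}

\subsection{Reduction to a single step}

A \emph{rule} $J$ is a measurable map from a batch, including its seeds, to the index of one of its rows. Write $u_J=a_J/\|a_J\|$. Let $\J$ be any nonempty class of rules. A \emph{$\J$-method} picks a rule from $\J$ in each iteration, using the entire past and its own randomness, and applies it to the new batch. Define
$$
\Gamma(y)=\sup_{J\in\J}\E\pr{u_J}{y}^2,\qquad S(\J)=\E\,\Gamma(Y),\quad Y\sim N(0,I).
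$$
The function $\Gamma$ is a supremum of positive semidefinite quadratic forms of trace one. Hence it is convex and homogeneous of degree two, and $1\le S(\J)\le n$. In this subsection we write $S=S(\J)$.

We will run a Gaussian process alongside the error. It will stay correlated with the error, but the method will control only the lengths of its steps. The first lemma supplies its increments.

\begin{lemma}\label{lem:couple}
Let $v$ be a fixed unit vector and $J$ a rule. Write $u_J=rv+\sqrt{1-r^2}\,z$, where $z\perp v$ is a unit vector. For large $n$, one can construct $g\sim N(0,I)$, independent of $r$, such that
$$
\E\big[r^2\pr zg\big]\ge\beta\sqrt n\,\big(\E r^2-n^{-2}\big),\qquad
\beta=\frac{\sqrt{n-2}-\sqrt{2\ln(Nn)}}{\sqrt n}=1-o(1).
$$
\end{lemma}

\begin{proof}
Let $\chi$ be a chi variable with $n-1$ degrees of freedom and let $\zeta\sim N(0,1)$, independent of each other and of the batch. Put $h=\chi z+\zeta v$. If $u_J$ were uniform on the sphere, $(r,h)$ would have law $\mu\otimes N(0,I)$, where $\mu$ is the law of one coordinate of a uniform unit vector. Since $u_J$ is one of $N$ uniform vectors, the actual law of $(r,h)$ is at most $N$ times this product.

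Let $f$ be the density of $r$ with respect to $\mu$. When $f(r)\ge1/n$, the conditional law of $h$ given $r$ has density at most $Nn$ relative to $N(0,I)$. We then take $g$ from Lemma~\ref{lem:tal}. Since $\pr zh=\chi$ and $\E\chi\ge\sqrt{n-2}$,
$$
\E\big[\pr zg\mid r\big]\ge\E\chi-\E\big[\|g-h\|\mid r\big]\ge\beta\sqrt n .
$$
When $f(r)<1/n$ we draw $g$ independently, and this conditional expectation is zero. In both cases $g\sim N(0,I)$ given $r$. Finally, $\E[r^2\one\{f(r)<1/n\}]\le n^{-1}\int r^2\,d\mu=n^{-2}$.
\end{proof}

Now fix a $\J$-method. Let $v_k=e_k/\|e_k\|$, and write the normalized row selected in iteration $k$ as $u_k=r_kv_k+\sqrt{1-r_k^2}\,z_k$. Almost surely $|r_k|<1$, and \eqref{eq:step} gives
$$
v_{k+1}=\sqrt{1-r_k^2}\,v_k-r_kz_k,\qquad
V_k:=\frac{\|e_0\|^2}{\|e_k\|^2}=\prod_{j<k}\frac1{1-r_j^2}.
$$
Starting from an independent $y_0\sim N(0,I)$, define
$$
y_{k+1}=\sqrt{1-r_k^2}\,y_k-r_kg_k .
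$$
Here $g_k$ comes from Lemma~\ref{lem:couple}, applied with fresh auxiliary randomness and conditionally on $\F_k$. The $\sigma$-field $\F_k$ is generated by the randomness of the method, the earlier batches, $y_0$, and $g_0,\dots,g_{k-1}$. Thus batch $k$ is independent of $\F_k$, and
\begin{equation}\label{eq:fresh}
g_k\sim N(0,I)\quad\text{given }\F_k\text{ and }r_k .
\end{equation}

An individual $y_k$ need not be Gaussian, because the $r_k$ are chosen adaptively. However, once the steps are weighted by $r_k^2$, the $y_k$ are no more favorable than a Gaussian vector.

\begin{lemma}\label{lem:clock}
For every $T>0$,
$$
\E\sum_{k\ge0}\one\{V_k<\e^T\}\,r_k^2\,\Gamma(y_k)\le(T+1)S .
$$
\end{lemma}

\begin{proof}
Put $W_k=\sqrt{V_k}\,y_k$, so that $W_{k+1}=W_k-r_k\sqrt{V_{k+1}}\,g_k$. By \eqref{eq:fresh}, given $\F_k$ and $r_k$ this increment is a centered Gaussian with covariance $(V_{k+1}-V_k)I$.

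Fix $s\ge1$. For $V\le s$ let $F(W,V)=\E\,\Gamma(W+\sqrt{s-V}\,Y)$, which is at least $\Gamma(W)$ by convexity. On the event $V_{k+1}\le s$, the expectation of $F(W_{k+1},V_{k+1})$ given $\F_k$ and $r_k$ equals $F(W_k,V_k)$. So the numbers $\phi_k=\E[\one\{V_k\le s\}F(W_k,V_k)]$ satisfy
$$
\phi_k-\phi_{k+1}=\E\big[\one\{V_k\le s<V_{k+1}\}F(W_k,V_k)\big].
$$
Summing over $k$ and using $\phi_0=sS$, we obtain
\begin{equation}\label{eq:level}
\E\sum_{k}\one\{V_k\le s<V_{k+1}\}\,\Gamma(W_k)\le sS .
\end{equation}

By homogeneity,
$$
r_k^2\,\Gamma(y_k)=\Big(\frac1{V_k}-\frac1{V_{k+1}}\Big)\Gamma(W_k)=\int_{V_k}^{V_{k+1}}\Gamma(W_k)\,\frac{ds}{s^2}.
$$
If $V_k<\e^T$ and $V_k\le s<V_{k+1}$, then also $V_k\le\min(s,\e^T)<V_{k+1}$. Applying \eqref{eq:level} at the level $\min(s,\e^T)$ therefore bounds the expectation in the lemma by
$S\int_1^\infty\min(s,\e^T)\,s^{-2}\,ds=(T+1)S$.
\end{proof}

We next study an \emph{epoch}, which ends when the squared error has dropped by the factor $\e^T$ or a time limit is reached.

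\begin{lemma}\label{lem:epoch}
Fix $T\ge2$ and let $K=\lceil nT^2/S\rceil$. Let $\sigma$ be the first $k$ such that $V_k\ge\e^T$ or $k=K$. Set $\Delta=\ln V_\sigma$ and $D=S\sigma/n$. Then, uniformly in the initial estimate,
$$
\E\,\e^{\Delta}\le(1+o(1))\,\e^T,\qquad
\E\Delta\le\sqrt{T+2}+\sqrt{(T+1)\E D}+o(1).
$$
\end{lemma}

\begin{proof}
Let $Q=\sum_{k<\sigma}r_k^2$. Then $Q\le\ln V_{\sigma-1}+1\le T+1$. Let $R=\max_{k<K}r_k^2/(1-r_k^2)$. This is at most the maximum of $KN$ variables, one for each candidate row, each distributed as a ratio $\chi_1^2/\chi_{n-1}^2$ of independent chi-squares. For integers $1\le p\le n/8$, such a ratio has $p$th moment
$$
\frac{(2p-1)!!}{(n-3)(n-5)\cdots(n-1-2p)}\le\Big(\frac{4p}n\Big)^p .
$$
Taking $p=\lceil\ln(KN)\rceil$ gives $\E R\le4\e p/n=o(1)$. The first claim follows from $\e^\Delta\le\e^T(1+R)$. Moreover $\Delta\le\sum_{k<\sigma}r_k^2/(1-r_k^2)\le(1+R)Q$, so that $\E\Delta\le\E Q+o(1)$.

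It remains to bound $\E Q$. Multiplying out the recursions for $v_k$ and $y_k$ gives the identity
\begin{equation}\label{eq:identity}
r_k^2\pr{z_k}{g_k}=\pr{v_{k+1}}{y_{k+1}}-\pr{v_k}{y_k}+r_k\pr{u_k}{y_k}+r_k\sqrt{1-r_k^2}\,\pr{v_k}{g_k}.
\end{equation}
The last term has conditional mean zero by \eqref{eq:fresh}. Also $\{k<\sigma\}\in\F_k$ and $\E\pr{v_0}{y_0}=0$. Summing \eqref{eq:identity} over $k<\sigma$ and applying Lemma~\ref{lem:couple},
\begin{equation}\label{eq:balance}
\beta\sqrt n\,\big(\E Q-K/n^2\big)\le\E\|y_\sigma\|+\E\sum_{k<\sigma}r_k\pr{u_k}{y_k}.
\end{equation}

By \eqref{eq:fresh}, $\E[\|y_{k+1}\|^2\mid\F_k,r_k]\le\|y_k\|^2+nr_k^2$. Hence $\E\|y_\sigma\|^2\le n(T+2)$. Next, $y_k$ and the rule used in iteration $k$ are $\F_k$-measurable, so $\E[\pr{u_k}{y_k}^2\mid\F_k]\le\Gamma(y_k)$. Two applications of the Cauchy--Schwarz inequality, followed by Lemma~\ref{lem:clock}, give
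\begin{align*}
\E\sum_{k<\sigma}r_k\pr{u_k}{y_k}
&\le\E\sum_{k<\sigma}\sqrt{\E[r_k^2\mid\F_k]\,\Gamma(y_k)}\\
&\le\Big(\E\sigma\cdot\E\sum_{k<\sigma}r_k^2\,\Gamma(y_k)\Big)^{1/2}\le\sqrt{n(T+1)\E D}.
\end{align*}
Divide \eqref{eq:balance} by $\sqrt n$. Since $\beta\to1$, $K/n^2\to0$ and $Q\le T+1$, the second claim follows.
\end{proof}

\begin{theorem}\label{thm:reduce}
For all $\eta,\delta\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\eta$ and $\delta$, with the following property. Let $n\ge n_0$, and run any $\J$-method from any fixed $x_0$ on fresh batches of $N\le\exp(n^{1/5})$ Gaussian rows. Then, with $S=S(\J)$,
\begin{equation}\label{eq:lower}
\P\Big(\|e_k\|^2\ge c\,\e^{-(1+\eta)Sk/n}\,\|e_0\|^2\ \text{ for all }k\le m/N\Big)\ge1-\delta .
\end{equation}
\end{theorem}

\begin{proof}
Choose $T=T(\eta)\ge10$ so large that
$$
(1+\eta)\big(T-3-\sqrt{T+2}\big)^2\ge(T+1)(T+2).
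$$
Take $n$ so large that both $o(1)$ terms in Lemma~\ref{lem:epoch} are at most $1$. Then $\E\,\e^\Delta\le2\e^T$, and so $\E\Delta\le T+1$.

We claim that $(1+\eta)\E D\ge T+2$. We may assume $\E D<T+2$. Markov's inequality then gives $\P(\sigma=K)\le\E D/T^2\le2/T$, so $\E\Delta\ge T-2$. By Lemma~\ref{lem:epoch}, $\sqrt{(T+1)\E D}\ge T-3-\sqrt{T+2}$, and the claim follows from the choice of $T$.

Thus $X=\Delta-(1+\eta)D$ has $\E X\le-1$. Since $\Delta\ge0$ and $0\le D\le T^2+1$,
$$
\E\,\e^{|X|}\le2\e^T+\e^{2(T^2+1)}=:1/\theta .
$$
From $\e^{\theta X}\le1+\theta X+\theta^2\e^{|X|}$ we conclude that $\E\,\e^{\theta X}\le1$.

Now divide the whole run into consecutive epochs, with corresponding variables $X_1,X_2,\dots$. Given the past, each epoch is the first epoch of a $\J$-method with some initial estimate. Hence $\exp(\theta\sum_{i\le j}X_i)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-\delta$ all the partial sums are at most $\theta^{-1}\ln(1/\delta)$.

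An unfinished epoch has increased $\ln V_k$ by less than $T$. On the above event, therefore,
$$
\ln V_k\le(1+\eta)Sk/n+\theta^{-1}\ln(1/\delta)+T\qquad\text{for all }k .
$$
This is \eqref{eq:lower} with $c=\e^{-T}\delta^{1/\theta}$.
\end{proof}

\subsection{The gain at a given cost}

From now on $\J$ is the class of rules that use at most $t$ probes and $q$ openings and return an opened row. The matrices $\E\,u_Ju_J^{\mathsf T}$ form a bounded set, so finitely many rules approximate $\Gamma$ on the unit sphere to any given accuracy. To bound $S(\J)$ it therefore suffices to bound $\E\pr{u_J}{Y}^2$ when $Y\sim N(0,I)$ is independent of the batch and the rule is chosen measurably from a finite set after seeing $Y$. We call this a \emph{strategy}. We condition on the seeds, so a strategy is deterministic, and we number the rows of the batch $a_1,\dots,a_N$.

For $|\rho|<1$, let $\ell_\rho$ be the density of the law $P^\rho$ of Lemma~\ref{lem:hlps} with respect to $P^0$. Explicitly,
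\begin{equation}\label{eq:ell}
\ln\ell_\rho(a,y)=-\frac n2\ln(1-\rho^2)+\frac{\rho\pr ay-\rho^2(\|a\|^2+\|y\|^2)/2}{1-\rho^2}.
\end{equation}
The next lemma says that a cheap strategy rarely finds a planted row that is correlated with $Y$. Summing over the possible locations of a planted signal is familiar from~\cite{BGMNW,DS}. The obstacle here is that a strategy may concentrate its probes on the planted row. We deal with this by stopping at a likelihood threshold, a device used for a similar purpose in~\cite{GJPW}.

\begin{lemma}\label{lem:plant}
Every strategy satisfies $\E\,\ell_\rho(a_J,Y)\le3q+23\rho^2tw+3$.
\end{lemma}

\begin{proof}
Let $\P_i$ have density $\ell_\rho(a_i,Y)$ with respect to $\P$. The quantity to be bounded is $\sum_i\P_i(J=i)$. Fix $i$, and let $Z$ consist of $Y$ and all rows other than $a_i$. The law of $Z$ is the same under $\P$ and $\P_i$.

Run the strategy, and keep a list of the addresses and contents of the cells it probes in table $i$. Let $L$ be the average of $\ell_\rho(\cdot,Y)$, under the Gaussian measure, over the rows consistent with the current list. Initially $L=1$. Stop as soon as $L>\e$, or the strategy is about to open row $i$, or it terminates. Let $\Pi$ be the final list, $|\Pi|$ its length, and $L_*$ the final value of $L$.

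Until we stop, every decision is a function of $Z$ and the current list. Given $Z$, a particular list is therefore either unreachable, or reached exactly when $a_i$ is consistent with it. It follows that at each stage $L$ is the likelihood ratio of $\P_i$ to $\P$ for $Z$ and the current list. We draw three consequences.

First, $J=i$ requires that row $i$ be opened. Hence
\begin{equation}\label{eq:p1}
\P_i(J=i)\le\e\,\P(\text{row $i$ is opened})+\P_i(L_*>\e).
\end{equation}

Second, whether the list receives a $j$th entry is decided by $Z$ and the first $j-1$ entries, and it requires $L\le\e$ at that stage. So $\P_i(|\Pi|\ge j)\le\e\,\P(|\Pi|\ge j)$. If $t_i$ is the total number of probes that the strategy makes in table $i$, this gives
\begin{equation}\label{eq:p2}
\E_i|\Pi|\le\e\,\E t_i .
\end{equation}

Third, the function $\psi(L)=L\ln L-L+1$ is nonnegative, and $\psi(L)\ge L/\e$ for $L\ge\e$. So
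$$
\P_i(L_*>\e)=\E\big[L_*\one\{L_*>\e\}\big]\le\e\,\E\psi(L_*).
$$
The last expectation is the relative entropy between the laws of $(Z,\Pi)$ under $\P_i$ and $\P$. The other rows are independent of $(Y,a_i)$ under both laws. Once they are fixed, $\Pi$ is the transcript of a two-party protocol: the holder of $Y$ sends an address or stops, and the holder of $a_i$ replies with the content of the cell. We apply Lemma~\ref{lem:hlps} and average over the other rows. Since conditioning does not increase entropy,
\begin{equation}\label{eq:p3}
\P_i(L_*>\e)\le\e\rho^2H_i(\Pi),
\end{equation}
where $H_i$ denotes entropy under $\P_i$.

An entry of the list takes at most $4^w$ values. Put $p=1/(2N)$, and give each list of length $j$ the weight $(1-p)p^j4^{-wj}$. These weights sum to at most $1$. Gibbs' inequality and $N\le2^w$ yield
$$
H_i(\Pi)\le\big(2w\ln2+\ln(2N)\big)\E_i|\Pi|-\ln(1-p)\le3w\,\E_i|\Pi|+1/N .
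$$
Combine this with \eqref{eq:p1}--\eqref{eq:p3} and sum over $i$. At most $q$ rows are opened and $\sum_it_i\le t$, so
$$
\sum_i\P_i(J=i)\le\e q+\e\rho^2(3\e wt+1)\le3q+23\rho^2tw+3 .
$$
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, for all $\eta,\delta\in(0,1)$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $N\le\exp(n^{1/5})$. Every method of the form in Section~\ref{sec:model} with cost $C=q+tw/n$, run on a Gaussian system from any fixed $x_0$, satisfies \eqref{eq:lower} with
$$
S=2\ln C+2\ln\ln(\e C)+c_0 .
$$
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:reduce}, it suffices to show that $\xi=\pr{u_J}{Y}$ has $\E\xi^2\le S$ for every strategy. Let $\kappa=n^{-1/4}$. Let $G$ be the event that $Y,a_1,\dots,a_N$ all have squared norm between $(1-\kappa)n$ and $(1+\kappa)n$. The standard chi-square tail bound gives
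\begin{equation}\label{eq:G}
\P(G^c)\le2(N+1)\,\e^{-\sqrt n/8}.
\end{equation}

Let $1\le s\le n^{1/4}$, and suppose that $G$ holds and $\xi^2\ge s$. Take $\rho=\pm\sqrt{s/n}$ with the sign of $\xi$, and evaluate \eqref{eq:ell} at $(a_J,Y)$. The first term is at least $s/2$. The numerator of the second is at least $(1-\kappa)s-(1+\kappa)s\ge-2$, and its denominator is at least $1/2$. Thus $\ell_\rho(a_J,Y)\ge\e^{s/2-4}$. Markov's inequality and Lemma~\ref{lem:plant}, applied with each sign of $\rho$, give
$$
\P(G,\ \xi^2\ge s)\le2\e^{4-s/2}\,(3q+3+23stw/n)\le46\e^4\,Cs\,\e^{-s/2}.
$$
For $s>n^{1/4}$ we use instead $\P(\xi^2\ge s)\le2N\e^{-s/2}$, which holds because $\xi$ is one of $N$ standard normal variables.

Put $s_0=2\ln C+2\ln\ln(\e C)+1$ and integrate these tail bounds. The event $G^c$ and the range $s>n^{1/4}$ contribute $o(1)$, so
$$
\E\xi^2\le s_0+46\e^4\,C\,(2s_0+4)\,\e^{-s_0/2}+o(1).
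$$
Since $2s_0+4\le8\ln(\e C)$ and $\e^{s_0/2}\ge C\ln(\e C)$, the middle term is bounded by an absolute constant.
\end{proof}

\noindent\textbf{Remarks. 1.} Taking $\delta=1/2$ gives a lower bound on $\E\|e_k\|^2$ with the same exponent. The theorem also shows that, with probability at least $1-\delta$, reaching $\|e_k\|\le\varepsilon\|e_0\|$ takes at least $n\ln(c/\varepsilon^2)/((1+\eta)S)$ iterations.

\textbf{2.} Some mixing of rows can be allowed. Suppose the batches are formed in advance and preprocessed by a common map, with $N\le2^w$ and at most $2^w$ cells per batch, and that each cell depends on a fixed set of at most $\nu$ equations. In Lemma~\ref{lem:plant}, record all probes of cells that depend on row $i$. The only change is that $\sum_it_i\le\nu t$. The theorem therefore holds with $C=q+\nu tw/n$.

\subsection{Short tables}

When each table is much shorter than a row, Theorem~\ref{thm:reduce} gives a more precise bound.

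\begin{theorem}\label{thm:short}
In the setting of Theorem~\ref{thm:main}, suppose that each table has at most $B$ bits. Then, for any number of probes, \eqref{eq:lower} holds with
$$
S=\bigg(\sqrt{M_q}+\sqrt{\frac{8q\,\ln(2N)\,\ln(2^BN)}{n}}\bigg)^2,
$$
where again $c$ and $n_0$ depend only on $\eta$ and $\delta$.
\end{theorem}

\begin{proof}
Let $\tau_i$ be the table of row $i$ and $p_i$ its probability mass function. Apply Lemma~\ref{lem:tal} conditionally on $\tau_i$, independently for each $i$. This gives $a_i=g_i+h_i$, where $g_i\sim N(0,I)$ is independent of $\tau_i$, and $\Lambda_i=\E[h_ih_i^{\mathsf T}\mid\tau_i]$ has trace at most $2\ln(1/p_i(\tau_i))$. Let $\lambda$ be the largest of these traces. By Jensen's inequality,
$$
\E\lambda\le2\ln\sum_i\E\frac1{p_i(\tau_i)}\le2\ln(2^BN).
$$
Condition on the tables, with $\lambda>0$. Diagonalizing $\Lambda_i$ and using convexity, we have $\E\exp(Y^{\mathsf T}\Lambda_iY/(4\lambda))\le\E\,\e^{\zeta^2/4}=\sqrt2$, where $\zeta\sim N(0,1)$. The conditional mean of $\max_iY^{\mathsf T}\Lambda_iY$ is thus at most $4\lambda\ln(2N)$, which is also true if $\lambda=0$. Hence
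\begin{equation}\label{eq:quad}
\E\max_iY^{\mathsf T}\Lambda_iY\le8\ln(2N)\ln(2^BN).
\end{equation}

We may assume that the strategy sees all the tables and then opens exactly $q$ distinct rows $i_1,\dots,i_q$. Condition on $Y$, the tables, and the pairs $(g,h)$ of the first $j-1$ opened rows. Then $i_j$ is determined, and its pair still has its conditional law given its own table. So the $g_{i_j}$ are independent standard Gaussian vectors, independent of $Y$, and each $\E\pr{h_{i_j}}{Y}^2$ is bounded by \eqref{eq:quad}. Since
$$
|\pr{a_J}{Y}|\le\max_{j\le q}|\pr{g_{i_j}}{Y}|+\Big(\sum_{j\le q}\pr{h_{i_j}}{Y}^2\Big)^{1/2},
$$
Minkowski's inequality gives $\E\pr{a_J}{Y}^2\le nS$.

On $G$ we have $\|a_J\|^2\ge(1-\kappa)n$, and $\E[\|Y\|^2\one_{G^c}]=o(1)$ by \eqref{eq:G}. Thus $S(\J)\le(1+o(1))S$. Now apply Theorem~\ref{thm:reduce} with $\eta/2$ in place of $\eta$.
\end{proof}

Substituting the parameters of Section~\ref{sec:model} gives the following corollary. Here ``gain at most $S$'' means that \eqref{eq:lower} holds for all fixed $\eta,\delta$ and all large $n$.

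\begin{corollary}\label{cor}
Consider methods of the form in Section~\ref{sec:model} on Gaussian systems, with $N=n$ and $w=O(\log n)$.
\begin{enumerate}
\item For fixed $s\ge1$, a method using $O(n\log^sn)$ word operations per iteration has gain at most $(2s+2+o(1))\ln\ln n$.
\item If $q$ is fixed and the tables have $o(n/\log n)$ bits, the gain is at most $M_q+o(1)$. In particular, RKJL with $d=o(n/\log^2n)$ has gain at most $1+2/\pi+o(1)$.
\end{enumerate}
\end{corollary}

There is no conflict with the one-step estimate in~\cite[Theorem 3.2]{EN}. For a unit error, that estimate loses an additive term of order $\sqrt{(\log n)/d}$, while the improvement available from Gaussian rows has order $(\log n)/n$.

\section{Matching Examples}\label{sec:examples}

We now show that the leading term in Theorem~\ref{thm:main} cannot be lowered. Suppose that for every unit error direction $v$ a method selects a row with $\E\pr{a_J}{v}^2\ge\mu\ge1$. By \eqref{eq:G}, $\E[\pr{a_J}{v}^2\one_{G^c}]\le N\sqrt{3\P(G^c)}=o(1)$, so $n\,\E\pr{u_J}{v}^2\ge(1-o(1))\mu$. The maximal inequality for supermartingales then shows that, with probability at least $1-\delta$,
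$$
\|e_k\|^2\le\delta^{-1}\e^{-(1-o(1))\mu k/n}\,\|e_0\|^2\qquad\text{for all }k\le m/N .
$$

The first example uses no preprocessing. Open $q$ rows and take the one with the largest absolute residual. Then $C=q$ and $\mu=M_q=(2+o(1))\ln C$ as $C\to\infty$. This matches Theorem~\ref{thm:main}, and for fixed $q$ it matches the second part of Corollary~\ref{cor}. Taking $q=\lceil\ln n\rceil$ gives a gain of order $\log\log n$ with $O(n\log n)$ operations per iteration.

The second example opens only one row. It applies to homogeneous systems, the case analyzed in~\cite{EN}, where $e_k=x_k$. Let $2\le s\le N$ and $R=\sqrt{2\ln s}$. Clip each entry of each row to $[-R,R]$, round it towards zero to a multiple of $1/R$, and store the result $\tilde a_i$. This takes $O(\log\log s)$ bits per entry as $s\to\infty$. An iteration reads $s$ of these tables and opens the row maximizing $|\pr{\tilde a_i}{x_k}|$. For any $w\le n$ large enough to address the tables, the cost is $C=O(s\log\log s)$.

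The clipping and rounding errors are symmetric and independent across entries. Clipping changes $\pr{a_i}{v}$ by a variable with second moment $\E(|\zeta|-R)_+^2\le\e^{-R^2/2}=1/s$. The largest of these $s$ changes thus has second moment at most $1$. Rounding changes $\pr{a_i}{v}$ by a subgaussian variable with variance parameter $R^{-2}$. The largest of these changes has second moment at most $4R^{-2}\ln(2s)\le4$.

The selected row falls short of $\max_{i\le s}|\pr{a_i}{v}|$ by at most twice the largest error. So for large $s$ we may take
$$
\mu=\big(\sqrt{M_s}-6\big)^2=(2-o(1))\ln C .
$$
With $N=n$, $t=O(n\log n)$ and $w=\Theta(\log n)$, we can afford $s=(\log n)^{2-o(1)}$. The gain is then $(4-o(1))\ln\ln n$. By Theorem~\ref{thm:main}, this is asymptotically the best possible in our model for the amount of data that RKJL reads.

Our lower bounds concern single-row projections and use the freshness of the Gaussian batches. They do not cover methods that revisit rows, or cells that each depend on very many rows. Whether such preprocessing can give a gain of order $\log n$ in nearly linear time per iteration is a question we leave open.

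\end{document}
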